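# The Exact Width Exponent of Gradient Descent after Weight-Data Correlation Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-layer network of width $m$ with ReLU threshold $\sqrt{0.4\log m}$, about $m^{4/5}$ neurons fire on each input. Alman, Liang, Song, Zhang and Zhuo preprocess the initial weights and $n$ data points in $\mathbb R^d$ in $O(nmd)$ time, and then run gradient descent in $\widetilde O(m^{4/5}n^2d)$ time per iteration. Their accompanying lower bound concerns adversarial weight updates, so it does not determine the cost of gradient descent itself.

We determine the exponent of $m$ in that cost. If the data have pairwise inner products at most $\rho<1$, and $m$ is at least a large polynomial in $n$, the exponent is
$$\max\Big\{0,\ \frac7{10}-\frac1{5\rho}\Big\}.$$
After $O(nmd)$ preprocessing, our data structure comes arbitrarily close to this exponent for an entire exact training run with a constant normalized step size. For $\rho<2/7$ its running time is polylogarithmic in $m$. Under the Orthogonal Vectors conjecture, no polynomial preprocessing achieves a smaller exponent, even for a single prediction. The lower bound holds on one explicit dataset, with Gaussian initial weights and uniformly random labels.

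## 1 Introduction

An iteration of gradient descent on a two-layer network evaluates $m$ neurons on $n$ points in $\mathbb R^d$, at a cost of $\Theta(nmd)$. Song, Yang and Zhang [SYZ21] shifted the ReLU so that only $O(m^{4/5})$ neurons fire on each point. They located these neurons with a data structure whose preprocessing is exponential in $d$. Alman, Liang, Song, Zhang and Zhuo [ALS+22] reduced the preprocessing to $O(nmd)$ by storing all weight-data inner products in trees.

The latter work also proves a conditional lower bound for dynamically detecting firing neurons. Its formal version takes $m=\Theta(n)$ and lets an adversary overwrite the vectors. Training is different in three ways: $m\gg n$, the weights start out Gaussian, and every update is a gradient step. Moreover, a training algorithm need not list the firing neurons at all. We therefore ask:

> *Once the initial weights and the data have been preprocessed, how does the cost of gradient descent itself depend on the width?*

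As in [ALS+22], preprocessing sees the weights and the data points but not the labels. Without this restriction, polynomial preprocessing could simply carry out the training.

The answer is governed by the correlations among the data points. Call unit vectors $x_1,\dots,x_n$ *$\rho$-incoherent* if $\langle x_i,x_j\rangle\le\rho$ for all $i\ne j$. In this section the threshold is $b=\sqrt{0.4\log m}$, the number $\rho\in(0,1)$ is a constant, and
$$\theta=\frac7{10}-\frac1{5\rho}.$$
The *normalized step size* $\kappa$ is the step size times the diagonal entry of the neural tangent kernel.

### 1.1 Our Result: An Upper Bound

**Theorem 1.1** (Informal version of Theorem 4.1 and Corollary 4.2). *Fix $\delta>0$ and let $m\ge n^C$ for a large constant $C$. There is a deterministic data structure that preprocesses the initial weights and any $\rho$-incoherent data in $O(nmd)$ time, and then computes the predictions of gradient descent exactly. With probability at least $1-n^{-2}$ over the initialization, it has the following guarantees for all labels in $[-1,1]$.*

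1. *For constant $\kappa\in(0,1]$, the entire run down to loss $\epsilon$ takes time $m^{\max\{\theta,0\}+\delta}\,\mathrm{poly}(n/\epsilon)$. If $\rho<2/7$, it takes time $\mathrm{poly}(n/\epsilon,\log m)$.*
2. *For every $\kappa\in(0,1]$, however small, every iteration takes time $\widetilde O\big(m^{\frac7{10}-\frac{2}{5(1+\rho)}}\big)\,\mathrm{poly}(n)$.*

**Remark 1.2.** Both exponents are below the exponent $4/5$ of [SYZ21, ALS+22], although those works allow more general data. For random points on the sphere in dimension $d\ge C\log n$ and $\kappa=1$, our whole run down to any inverse polynomial loss takes $\widetilde O(n^3)$ time after preprocessing.

The data structure distinguishes three kinds of neurons.

**Frozen neurons** start far from every activation boundary. Their total output is linear in the past errors and is described by one $n\times n$ matrix.

**Light neurons** start near a boundary, but can only ever fire on a bounded number of points. Those with the same sign, the same reachable points and the same firing history move together. Their initial inner products form an axis-parallel box, so one range query evaluates all of them.

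**Heavy neurons** are the rest, and we simulate them individually. A neuron reaches many $\rho$-incoherent points with probability roughly $m^{-1/(5\rho)}$ or less. It must also start within about $m^{-3/10}$ of a boundary. This leaves roughly $m^{\theta}$ neurons.

### 1.2 Our Result: A Lower Bound

The cost of the heavy neurons cannot be avoided.

**Theorem 1.3** (Informal version of Theorem 5.3). *Assume the Orthogonal Vectors conjecture, and let $\rho>2/7$ and $\delta>0$. Take data with all pairwise inner products equal to $\rho$, Gaussian initial weights, and uniformly random $\pm1$ labels. No algorithm with polynomial preprocessing and query time $m^{\theta-\delta}\,\mathrm{poly}(n)$ computes either of the following within $1/m$ with probability $1-n^{-2}$:*

- *the prediction at one training point after one iteration, for $1/\mathrm{poly}(n)\le\kappa\le1$;*
- *the prediction of the fully trained network at one test point known in advance, for any $\kappa\in(0,1]$.*

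Thus $\rho=2/7$ separates polylogarithmic from polynomial dependence on the width. The formal statements cover every threshold $b=\sqrt{2\alpha\log m}$ with $0<\alpha<1/2$.

The reduction hides a worst-case instance in the firing patterns of about $m^\theta$ neurons. It builds pairs of initializations that differ only in those neurons, although each initialization is exactly Gaussian. Subtracting the two predictions cancels all other neurons.

### 1.3 Related Work

**Training in sublinear time.** The closest works are [SYZ21, ALS+22]. Deng, Hu, Song, Weinstein and Zhuo [DHS+22] use similar trees for a Gauss-Newton method, and Qin, Song and Yang [QSY23] treat stochastic gradient descent. Yang et al. [YJZ+23] prove convergence with larger steps and thresholds up to $\sqrt{0.5\log m}$, where about $m^{3/4}$ neurons fire. The speedups in this line come from visiting only the firing neurons. Our running time is smaller than the number of firing neurons. We use the standard observation that few neurons change activation in the kernel regime [LL18, DZPS19], and the range trees of Bentley [Ben80].

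**Fine-grained hardness.** Backurs, Indyk and Schmidt [BIS17] prove hardness of gradient computation for worst-case networks and data. Our use of random lines over a finite field follows Lipton [Lip91] and the average-case reduction for Orthogonal Vectors of Ball, Rosen, Sabin and Vasudevan [BRSV17]; see also [DLW20]. Rejection sampling is a familiar tool in average-case reductions [BBH18]. Splitting an instance into small groups to absorb polynomial preprocessing is also standard; see [GGKS26]. We do not assume SETH, which was recently refuted. The version of the Orthogonal Vectors conjecture that we use remains open to our knowledge; see [LaLu26].

**Roadmap.** Section 2 sets up the model. Section 3 gives the data structure, and Section 4 bounds the training time. Section 5 proves the lower bound, and Section 6 concludes. Appendix A proves the two probabilistic lemmas of Section 2.

## 2 Preliminaries

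**Basic notation.** Logarithms are natural, and $z_+=\max\{z,0\}$. Fix constants $\alpha\in(0,1/2)$ and $\rho\in(0,1)$, and put
$$b=\sqrt{2\alpha\log m},\qquad p=\Pr[\mathcal N(0,1)\ge b].$$
Then $\Omega(m^{-\alpha}/b)\le p\le m^{-\alpha}$. The threshold of [ALS+22] corresponds to $\alpha=1/5$. For integers $k\ge1$ let
$$\beta_k=\frac{k}{1+(k-1)\rho},\qquad \theta_k=\frac12+\alpha-\alpha\beta_k,\qquad \theta=\frac12+\alpha-\frac\alpha\rho .$$
The sequence $\theta_k$ decreases to $\theta$.

Throughout, $n\ge2$ and $m\ge n^C$, where $C$ is sufficiently large in terms of all other constants. The notation $\widetilde O$ hides these constants and powers of $\log m$. As in [ALS+22], upper bounds count arithmetic operations and comparisons.

**Problem formulation.** The points $x_1,\dots,x_n\in\mathbb R^d$ are $\rho$-incoherent. Some are training points, with labels $y_i\in[-1,1]$. Any others are test points.

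**Definition 2.1** (Network and training). Sample $w_r(0)\sim\mathcal N(0,I_d)$ and uniform $a_r\in\{\pm1\}$ independently for $r\in[m]$. Let
$$z_{r,i}(t)=\langle w_r(t),x_i\rangle-b,\qquad s_{r,i}(t)=\mathbf 1[z_{r,i}(t)\ge0],\qquad u_i(t)=\frac1{\sqrt m}\sum_r a_r\,z_{r,i}(t)_+ .$$
The error $e_i(t)$ is $y_i-u_i(t)$ at a training point and $0$ at a test point. Gradient descent on the loss $\frac12\|e\|_2^2$, with step size $\kappa/p$ for $\kappa\in(0,1]$, is the iteration
$$w_r(t+1)=w_r(t)+a_r\tau\sum_j s_{r,j}(t)e_j(t)x_j,\qquad \tau=\frac{\kappa}{p\sqrt m}.$$

Writing $G_{ij}=\langle x_i,x_j\rangle$, we obtain
$$z_{r,i}(t+1)=z_{r,i}(t)+a_r\tau\sum_jG_{ij}\,s_{r,j}(t)\,e_j(t).\tag{1}$$

**Sparsity near the activation boundaries.** Set
$$R=\frac{4n}{p\sqrt m}=\widetilde O(nm^{\alpha-1/2}),\qquad \zeta=m^{-c},\qquad c=\frac14\min\Big\{\frac12-\alpha,\ \alpha\,\frac{1-\rho}{1+\rho}\Big\}.$$

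**Definition 2.2** (Frozen, light and heavy neurons). Fix a constant integer $k\ge2$. The *reach* of neuron $r$ is $S_r=\{i:z_{r,i}(0)\ge-R\}$. The neuron is *frozen* if $|z_{r,i}(0)|>R$ for all $i$. Otherwise it is *light* if $|S_r|<k$ and *heavy* if $|S_r|\ge k$. Let $m_{\rm H}$ be the number of heavy neurons.

**Definition 2.3** (Good initialization). Let
$$A_i=\#\{r:z_{r,i}(0)\ge0\},\quad B_i=\#\{r:|z_{r,i}(0)|\le R\},\quad B_{ij}=\#\{r:i,j\in S_r\}.$$
The initialization is *good* if, for every $i$,
$$|u_i(0)|\le\zeta\qquad\text{and}\qquad |A_i-pm|+B_i+\sum_{j\ne i}B_{ij}\le\zeta pm .$$

The next two lemmas are proved in Appendix A.

**Lemma 2.4** (After initialization). *The initialization is good with probability at least $1-n^{-2}/4$. Moreover, $\mathbb E[m_{\rm H}]=\widetilde O(n^{k+1}m^{\theta_k})$.*

**Lemma 2.5** (During training). *Suppose the initialization is good. For all labels, all $\kappa\in(0,1]$ and all $t\ge0$:*

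1. *$|z_{r,i}(t)-z_{r,i}(0)|\le R$ for all $r,i$;*
2. *$\|e(t+1)-(1-\kappa)e(t)\|_\infty\le\kappa\zeta\|e(t)\|_\infty$;*
3. *$\|e(t)\|_\infty\le2(1-\kappa+\kappa\zeta)^t\le2(1-\kappa/2)^t$.*

In particular, a frozen neuron never changes its firing pattern, and no neuron ever fires outside its reach.

## 3 Correlation Box Data Structure

For fixed $k$, a range tree on $N\le m$ points in dimension less than $k$ can be built in $O(N\log^k m)$ time. Given an axis-parallel box, it returns the number of points in the box and their vector sum in $O(\log^k m)$ time [Ben80]. Our range trees are never modified.

**Theorem 3.1** (Correlation Box data structure). *For a good initialization, there is a deterministic data structure with the following procedures.*

- *Init takes the initial weights and the data, and runs in $O(nmd)$ time.*
- *Given the labels and $\kappa$, iteration $t=0,1,\dots$ consists of Query, which returns $u(t)$, and Update, which advances to time $t+1$. Together they take time*
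$$O\big(n^2(1+m_{\rm H})+(2^{k-1}-1)^t\,n^{k-1}\log^km\big).$$
- *Weight$(r)$ returns $w_r(t)$ in $O((t+1)nd)$ time.*

*Proof.* Init computes $G$ and all $z_{r,i}(0)$, and classifies the neurons, in $O(nmd)$ time. Goodness gives
$$\sum_r|S_r|^2\le\sum_i\Big(A_i+B_i+\sum_{j\neq i}B_{ij}\Big)\le2npm.\tag{2}$$
Query adds up the contributions of the three kinds of neurons. This determines $e(t)$, which is stored and passed to Update.

*Frozen neurons.* Init computes their contribution $u^{\rm F}$ to $u(0)$, and the matrix
$$H_{ij}=G_{ij}\cdot\#\{r\text{ frozen}:i,j\in S_r\}.$$
By (2), this takes $O(nm)$ time. By (1) and Lemma 2.5, their contribution to $u(t)$ is
$$u^{\rm F}+\frac{\tau}{\sqrt m}H\sum_{t'<t}e(t').$$
Maintaining this vector costs $O(n^2)$ per iteration.

*Heavy neurons.* We apply (1) to each of them, at a cost of $O(n^2)$ per neuron.

*Light neurons.* Init groups them into classes according to $(a_r,S_r)$. There are $O(n^{k-1})$ classes. For the class $(a,S)$ it builds a range tree on the points $z_{r,S}(0)=(z_{r,i}(0))_{i\in S}$. By (2) there are at most $2npm$ light neurons, so this takes $\widetilde O(npm)=O(nm)$ time.

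For each class we keep a list of pairs $(Q,\Delta)$, where the $Q\subseteq\mathbb R^S$ are disjoint boxes and $\Delta\in\mathbb R^S$. The list starts as the single pair $(\mathbb R^S,0)$. The invariant at time $t$ has two parts:

- if $z_{r,S}(0)\in Q$, then $z_{r,S}(t)=z_{r,S}(0)+\Delta$;
- a neuron of the class that lies in no listed box fires on no point.

For each pair and each nonempty $F\subseteq S$, Query forms the box
$$Q_F=\{z\in Q:\ z_i+\Delta_i\ge0\text{ for }i\in F,\ \ z_i+\Delta_i<0\text{ for }i\in S\setminus F\}.$$
No neuron fires outside its reach, so the neurons in $Q_F$ fire exactly on $F$. The range tree returns their number $N_F$ and vector sum $\Sigma_F$. They contribute $a(\Sigma_{F,i}+N_F\Delta_i)/\sqrt m$ to $u_i(t)$ for $i\in F$, and nothing elsewhere.

Update replaces $(Q,\Delta)$ by the pairs $(Q_F,\Delta^F)$ for nonempty $F$, where
$$\Delta^F_i=\Delta_i+a\tau\sum_{j\in F}G_{ij}e_j(t).$$
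The first part of the invariant persists by (1). The second persists because a neuron that fires on no point does not move. Each iteration multiplies the length of a list by at most $2^{k-1}-1$, which gives the stated time.

Finally, Weight$(r)$ replays the updates of neuron $r$ using the stored errors. ∎

## 4 Running Time of Our Algorithm

The training algorithm calls Init once and then alternates Query and Update.

**Theorem 4.1** (Cost of an iteration). *Fix $k\ge2$. With probability at least $1-n^{-2}$ over the initialization, preprocessing takes $O(nmd)$ time and the following holds for all labels, all $\kappa\in(0,1]$ and all $t$. The algorithm computes $u(t)$ exactly, and iteration $t$ takes time*
$$\widetilde O\big(n^2+(2^{k-1}-1)^t\,n^{k-1}+n^{k+5}m^{\theta_k}\big).$$

*Proof.* By Markov's inequality, $m_{\rm H}\le2n^2\,\mathbb E[m_{\rm H}]$ with probability at least $1-n^{-2}/2$. Now apply Lemma 2.4 and Theorem 3.1. ∎

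**Corollary 4.2** (Cost of training). *Fix $\delta>0$ and let $\epsilon\in(0,1)$. For a suitable $k$, each of the following holds on the event of Theorem 4.1.*

1. *For any $\kappa$, any constant number of iterations takes time $m^{\max\{\theta,0\}+\delta}\,\mathrm{poly}(n)$.*
2. *For constant $\kappa$, loss $\epsilon$ is reached in time $m^{\max\{\theta,0\}+\delta}\,\mathrm{poly}(n/\epsilon)$.*
3. *For $\kappa=1$ and any constant $A$, the limiting predictions at all training and test points are obtained within $m^{-A}$ in time $m^{\max\{\theta,0\}+\delta}\,\mathrm{poly}(n)$.*
4. *For any $\kappa$, every iteration takes time $\widetilde O(n^7m^{\theta_2})$.*

*If $\theta<0$, that is, if $\rho<2\alpha/(1+2\alpha)$, then the power of $m$ in items 1–3 can be replaced by $\mathrm{polylog}(m)$.*

*Proof.* For items 1–3 choose $k$ with $\theta_k<\theta+\delta$, and with $\theta_k<0$ if $\theta<0$. Item 1 follows at once.

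For item 2, Lemma 2.5 bounds the loss at time $T$ by $2n\exp(-\kappa T)$. So $T=\lceil\kappa^{-1}\log(2n/\epsilon)\rceil$ suffices, and $2^{kT}=\mathrm{poly}(n/\epsilon)$.

For item 3, equation (1) and Lemma 2.5 give $|u_i(t+1)-u_i(t)|\le2(n/p)m^{-ct}$. Hence a constant number of iterations suffices.

For item 4 take $k=2$, so that $2^{k-1}-1=1$. ∎

For $\alpha=1/5$ and $\rho<1/21$ we have $\theta_4<0$, so item 3 costs $\widetilde O(n^3)$. Random unit vectors in dimension $d\ge C\log n$ are $1/22$-incoherent with high probability. This gives the example in Remark 1.2.

## 5 Lower Bound for Gradient Descent after Preprocessing

We use the following form of the Orthogonal Vectors conjecture. It is implied by the logarithmic-dimension form used in [ALS+22], taken for randomized algorithms.

**Definition 5.1** (Orthogonal Vectors conjecture). Given $U,V\subseteq\{0,1\}^D$ of size $M$, the problem OV asks whether $\langle v',v\rangle=0$ for some $v'\in U$ and $v\in V$. The conjecture states that there is no $\varepsilon>0$ for which a randomized algorithm solves OV in time $M^{2-\varepsilon}\,\mathrm{poly}(D)$.

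**Definition 5.2** (Prediction tasks). Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. Let $x_i$ have $\sqrt\rho$ in coordinate $0$, $\sqrt{1-\rho}$ in coordinate $i$, and zeros elsewhere. An algorithm preprocesses these points and the initialization. It then receives the labels and must output $u_n(T)$ within $1/m$.

- In *Task A*, all points are training points and $T=1$.
- In *Task B*, $x_n$ is the only test point and $T\in\{1,2,\dots,\infty\}$.

The parameters $\kappa$ and $T$ may depend on $m$ and $n$. We require $\varphi=1-(1-\kappa)^T$ to be efficiently computable and at least $n^{-O(1)}$. For $T=\infty$ we have $\varphi=1$ for every $\kappa$.

Algorithms in this section run on a word RAM and receive real inputs to $\mathrm{poly}(n,\log m)$ bits.

**Theorem 5.3** (Formal version of Theorem 1.3). *Let $0<\delta\le\theta$ and $C_0\ge1$. Suppose that, for all $m\ge n^{C_0}$, an algorithm for Task A or Task B has preprocessing time $m^{C_0}$ and query time $m^{\theta-\delta}n^{C_0}$. Suppose it succeeds with probability at least $1-n^{-2}$ over the Gaussian initialization, independent uniform labels in $\{\pm1\}$, and its own coins. Then OV can be solved in randomized time $M^{2-\delta/C_0}\,\mathrm{poly}(D,\log M)$.*

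We first fix the parameters of the reduction. By padding, assume that $D$ is large. Choose a prime $q\in[4D(D+1),8D(D+1)]$ and a generator $g$ of $\mathbb F_q^*$. Set
$$L=q^3,\qquad N=DL,\qquad n=N+1,\qquad m=\lceil M^{1/C_0}\rceil.$$
If $m<n^C$, then $M\le\mathrm{poly}(D)$ and brute force suffices. So assume $m\ge n^C$.

### 5.1 Encoding vectors as firing patterns

Split vectors of length $N$ into $D$ blocks of length $L$, and write $s[j]$ for block $j$ of $s$. Draw a uniform mask $\xi\in\{\pm1\}^N$. For $v\in\{0,1\}^D$, define labels $y(v)$ for $x_1,\dots,x_N$ by
$$y(v)[j]=(2v_j-1)\,\xi[j].$$
For each fixed $v$ these labels are uniform. For a pattern $s\in\{0,1\}^N$, let
$$I(s,v)=\sum_{j:v_j=1}\langle s[j],\xi[j]\rangle\in[-N,N].$$
Then
$$\langle s,y(v)\rangle=2I(s,v)-\langle s,\xi\rangle.\tag{3}$$
Let $c_1,\dots,c_{D+1}\in\mathbb F_q$ be the Lagrange coefficients satisfying $f(0)=\sum_\lambda c_\lambda f(\lambda)$ for every polynomial $f$ of degree at most $D$.

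**Lemma 5.4** (Encoding). *Given $\xi$ and $v'\in\{0,1\}^D$, one can sample patterns $s^1,\dots,s^{D+1}\in\{0,1\}^N$ in $\mathrm{poly}(D)$ time with the following properties.*

1. *Each $s^\lambda$ takes each value with probability at most $2\cdot2^{-N}$. These probabilities are computable in $\mathrm{poly}(D)$ time.*
2. *For every $v$, we have $\sum_\lambda c_\lambda\,g^{I(s^\lambda,v)}=\mathbf 1[\langle v',v\rangle=0]$ in $\mathbb F_q$.*

*Proof.* Treat the blocks independently. For block $j$ let
$$\ell_j(\lambda)=1-v'_j+\lambda\gamma_j,$$
where $\gamma_j\in\mathbb F_q$ is uniform subject to $\ell_j(\lambda)\ne0$ for all $\lambda\in[D+1]$. At least $q-D-1$ values of $\gamma_j$ are allowed. Hence $\ell_j(\lambda)$ takes each value with probability at most $1/(q-D-1)$.

Choose $s^\lambda[j]$ uniformly among the strings $\sigma\in\{0,1\}^L$ with $g^{\langle\sigma,\xi[j]\rangle}=\ell_j(\lambda)$. For uniform $\sigma$, each nontrivial Fourier coefficient of $\langle\sigma,\xi[j]\rangle\bmod(q-1)$ has modulus at most
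$$\cos\big(\pi/(q-1)\big)^L\le\exp(-q).$$
So each residue has probability at least $1/(q-1)-\exp(-q)\ge1/q$, and there are at least $2^L/q$ eligible strings. Each value of $s^\lambda$ therefore has probability at most
$$\Big(\frac{q}{q-D-1}\Big)^D2^{-N}\le\Big(1-\frac1{4D}\Big)^{-D}2^{-N}\le2\cdot2^{-N}.$$
Dynamic programming over the residues counts and samples the eligible strings.

For item 2, observe that $g^{I(s^\lambda,v)}=\prod_{j:v_j=1}\ell_j(\lambda)$. The right side is a polynomial in $\lambda$ of degree at most $D$. Its value at $0$ is $\prod_{j:v_j=1}(1-v'_j)$. ∎

### 5.2 Planting patterns in a Gaussian initialization

Describe a neuron $(a,w)$ by $a$ and the coordinates
$$z_0=\sqrt\rho\,w_0-b,\qquad z_i=z_0+\sqrt{1-\rho}\,w_i=\langle w,x_i\rangle-b\quad(i\in[n]).$$
Let $\mu$ be the law of a neuron at initialization. Under $\mu$, given $z_0$, the coordinates $z_1,\dots,z_n$ are independent $\mathcal N(z_0,1-\rho)$. Put
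$$\Lambda=\frac{\rho\varphi}{p\sqrt m}.$$

Given a pattern $s$, an integer level $h\in[-N-1,N]$ and a sign $\chi$, we generate two *twin* neurons as follows.

1. Let $J=2h-\langle s,\xi\rangle$. Both twins have $a=1$ if $J\ge0$, and $a=-1$ otherwise.
2. Draw a common $z_0$ from $\mu$, conditioned on $E=\{-\sqrt{1-\rho}/(2N)\le z_0\le0\}$.
3. Given $z_0$, draw common $z_1,\dots,z_N$ from $\mu$, conditioned on $z_i>R$ when $s_i=1$ and $z_i<-R$ when $s_i=0$.
4. Draw $\omega$ uniformly from $[1/4,1/2]$, and form the two *cuts* $J+\omega$ and $J+\omega+1/4$. The first twin gets the smaller cut if $a\chi=1$, and the larger cut otherwise. The second twin gets the other cut. A twin with cut $\psi$ has $z_n=-a\Lambda\psi$.

Both cuts have sign $a$ and absolute value at most $3n$. Since $3n\Lambda\le R\le1$, both twins have $-1\le z_n<0$.

**Lemma 5.5** (Domination). *Fix $\xi,v',\lambda,h$. Let $s=s^\lambda$ be drawn as in Lemma 5.4, and let $\chi$ be an independent uniform sign. Then the two twins have the same law $\nu$. Moreover, $\pi_0\nu\le\mu/2$, where*
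$$\pi_0=c'\Lambda\,m^{-\alpha/\rho}/n$$
*and $c'>0$ depends only on $\rho$. In particular, $\pi_0m\ge m^\theta/\mathrm{poly}(n)$.*

*Proof.* Given $s$, the cut of either twin is uniform on $[J+1/4,J+3/4]$ and independent of $z_0,\dots,z_N$. So the laws agree. A twin determines its pattern $s$, and on the support of $\nu$ the density $d\nu/d\mu$ is a product of four factors.

The sign $a$ contributes a factor of $2$.

The coordinate $z_0$ contributes $1/\mu(E)$. The event $E$ places $w_0$ in a subinterval of $[0,b/\sqrt\rho]$ of length $\Omega(1/n)$. Therefore
$$\mu(E)=\Omega\big(\exp(-b^2/2\rho)/n\big)=\Omega(m^{-\alpha/\rho}/n).$$

Given $z_0$ satisfying $E$, each condition in step 3 has probability at least
$$\frac12-\frac1{\sqrt{2\pi}}\Big(\frac1{2N}+\frac R{\sqrt{1-\rho}}\Big)\ge\frac12-\frac1{4N}.$$
So all $N$ conditions hold with probability at least $2^{-N-1}$. By Lemma 5.4, the coordinates $z_1,\dots,z_N$ contribute a factor of at most $4$.

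Finally, $z_n$ has conditional density $2/\Lambda$ under $\nu$. Under $\mu$ its conditional density on $[-1,0]$ is $\Omega(1)$.

Altogether $d\nu/d\mu=O(nm^{\alpha/\rho}/\Lambda)$. The last claim follows from $\Lambda\ge\rho\varphi\,m^{\alpha-1/2}$. ∎

Let $U'\subseteq U$ be a group of at most $K=\lfloor\pi_0m/4\rfloor$ vectors. Assign a vector $v_r\in U'$ to each $r\in[m]$, using every vector at least $\lfloor m/K\rfloor\ge3/\pi_0$ times.

Put each $r$ into a set $P$ independently with probability $\pi_0$. Independently for each $r\in P$, draw a uniform sign $\chi_r$ and patterns $s_r^1,\dots,s_r^{D+1}$ encoding $v_r$. Then, for every $\lambda$ and $h$, build two initializations.

- If $r\in P$, neuron $r$ in the two initializations is given by the two twins for $(s_r^\lambda,h,\chi_r)$.
- If $r\notin P$, both initializations use the same sample from $(\mu-\pi_0\nu)/(1-\pi_0)$. Here $\nu$ is the law in Lemma 5.5 for $(\xi,v_r,\lambda,h)$.

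To obtain the latter sample, draw from $\mu$ and accept with probability $1-\pi_0\,d\nu/d\mu\ge1/2$.

Given $\xi$, the neurons of any one initialization are independent, and each has law $\pi_0\nu+(\mu-\pi_0\nu)=\mu$. Thus **each initialization has exactly the distribution of Definition 2.1 and is independent of $\xi$.**

### 5.3 Recovering the answer

In Task A, extend $y(v)$ by an independent uniform label $y_n$, shared by all runs.

**Lemma 5.6** (Cancellation). *Suppose the two initializations for $(\lambda,h)$ are good. Let $u$ and $u'$ be their predictions under the labels $y(v)$. Then*
$$u_n(T)-u'_n(T)=\frac{\Lambda}{4\sqrt m}\sum_{r\in P}\chi_r\Big(\mathbf 1[I(s_r^\lambda,v)>h]-\mathbf 1[a_r=-1]\Big).$$

*Proof.* The initializations differ only in $z_{r,n}(0)$ for $r\in P$, and these numbers are negative in both. In Task A the two runs therefore have the same $e(0)$. In Task B the coordinates $z_{r,n}$ do not influence training, so the runs have the same $e(t)$ for all $t$. In either task, the neurons outside $P$ cancel exactly.

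Let $\bar e$ consist of the first $N$ coordinates of $(\kappa/\varphi)\sum_{t<T}e(t)$, and write $\varepsilon_t=e(t+1)-(1-\kappa)e(t)$. Unrolling this recurrence gives
$$\kappa\sum_{t<T}e(t)=\varphi\,e(0)+\sum_{t<T-1}\big(1-(1-\kappa)^{T-1-t}\big)\varepsilon_t .$$
The coefficients in the last sum lie in $[0,\varphi]$, and $\sum_t\|\varepsilon_t\|_\infty\le4\zeta$ by Lemma 2.5. Since $\|u(0)\|_\infty\le\zeta$, we get
$$\|\bar e-y(v)\|_\infty\le5\zeta<\frac1{4N}.\tag{4}$$

Fix $r\in P$ and abbreviate $s=s_r^\lambda$, $a=a_r$, $I=I(s,v)$ and $X=\langle s,\bar e\rangle$. By Lemma 2.5, both twins keep the pattern $s$ on $x_1,\dots,x_N$. They receive no gradient from $x_n$ before time $T$. By (1), the twin with cut $\psi$ has
$$z_{r,n}(T)=a\Lambda(X-\psi).$$
Its contribution to the prediction is $a\,(a(X-\psi))_+$, in units of $\Lambda/\sqrt m$.

By (3) and (4), $|X-J-2(I-h)|<1/4$. So $X$ lies above both cuts if $I>h$, and below both if $I\le h$. Subtract the contribution with the larger cut from the contribution with the smaller cut. The result is $\frac14\mathbf 1[I>h]$ when $a=1$, and $\frac14\mathbf 1[I\le h]$ when $a=-1$. In both cases it equals
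$$\frac a4\big(\mathbf 1[I>h]-\mathbf 1[a=-1]\big).$$
Multiplying by $a\chi_r$ accounts for the order of the twins. Summing over $r\in P$ proves the lemma. ∎

*Proof of Theorem 5.3.* Split $U$ into $\lceil M/K\rceil$ groups. For each group $U'$, build and preprocess the $4(D+1)n$ initializations of Section 5.2. For each $v\in V$, query all of them with $y(v)$, undoing the algorithm's memory writes after each query.

*Decoding.* Fix $U'$ and $v$. Each query, taken alone, has a Gaussian initialization and independent uniform labels. By Lemma 2.4 and a union bound, all initializations are good and all answers are accurate, except with probability at most $5(D+1)/n\le0.05$.

Suppose this happens. We have
$$\frac{\Lambda}{4\sqrt m}\ge\frac{\rho\varphi\,m^{\alpha-1}}4>\frac4m,$$
so rounding recovers the integer sum in Lemma 5.6. The term $\sum_{r\in P}\chi_r\mathbf 1[a_r=-1]$ is computed when the initializations are built. We thus obtain
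$$Z_{\lambda,h}=\sum_{r\in P}\chi_r\mathbf 1[I(s_r^\lambda,v)>h]$$
for all $\lambda$ and $h$. By Lemma 5.4,
$$\sum_{\lambda=1}^{D+1}c_\lambda\sum_{h=-N}^{N}(Z_{\lambda,h-1}-Z_{\lambda,h})\,g^h=\sum_{r\in P}\chi_r\mathbf 1[\langle v_r,v\rangle=0]\quad\text{in }\mathbb F_q.\tag{5}$$

If no vector of $U'$ is orthogonal to $v$, the right side of (5) is zero. Otherwise, with probability at least $1-\exp(-3)>0.95$, some $r\in P$ has $\langle v_r,v\rangle=0$. Given such a set $P$, the right side is nonzero with probability at least $1/2$, because $q$ is odd and $\chi_r$ is uniform.

*Precision.* The reduction samples uniform variables and one-dimensional Gaussians, the latter possibly conditioned on intervals of probability $m^{-O(1)}$. Its rejection steps use the explicit density of Lemma 5.5. With $\mathrm{poly}(n,\log m)$ bits and $O(\log m)$ attempts per rejection step, it reproduces all rounded inputs for a group except with probability $0.01$.

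The computed value of (5) is therefore nonzero with probability at least $0.41$ if $U'$ contains a vector orthogonal to $v$, and at most $0.06$ otherwise. Repeat the construction $O(\log M)$ times independently, and compare the fraction of nonzero values with $1/4$. With high probability this decides all pairs $(U',v)$ correctly.

*Running time.* Since $m^{C_0}=O(M)$ and $K\ge m^\theta/\mathrm{poly}(n)$, the total time is
$$\lceil M/K\rceil\,\big(m^{C_0}+Mm^{\theta-\delta}\big)\,\mathrm{poly}(n,\log M)\le M^2m^{-\delta}\,\mathrm{poly}(D,\log M).$$
Finally, $m^{-\delta}\le M^{-\delta/C_0}$. ∎

**Remark 5.7.** For Task A, the upper bound also holds on the word RAM. Except with probability $O(n/m^2)$, every $|z_{r,i}(0)|$ exceeds $m^{-3}$. Then $O(\log m)$ bits determine the initial firing patterns, and for fixed patterns $u(1)$ is $\mathrm{poly}(m)$-Lipschitz in the inner products.

## 6 Conclusion

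Under the Orthogonal Vectors conjecture, gradient descent on $\rho$-incoherent data has width exponent $\max\{0,\frac12+\alpha-\frac\alpha\rho\}$ after weight-data preprocessing. The bounds match for the first iteration when $\kappa\ge1/\mathrm{poly}(n)$. They also match for a full run to loss $1/\mathrm{poly}(n)$ when $\kappa$ is constant, and for the limiting test prediction when $\kappa=1$. The exponent counts the neurons that both start near an activation boundary and reach many data points.

The kernel is nearly diagonal in this regime, so fitting the labels is easy. The hardness lies in computing accurately what the finite network outputs. Three questions remain open.

- For small steps and long runs, our bounds leave a gap between $\max\{\theta,0\}$ and $\theta_2$. What is the exponent there?
- Our polynomial in $n$ has a degree that grows as the exponent approaches $\theta$. What is the right trade-off when $m$ is a small fixed power of $n$?
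- The lower bound uses accuracy $1/m$. How does the exponent decrease when larger errors are allowed?

## References

[ALS+22] J. Alman, J. Liang, Z. Song, R. Zhang, D. Zhuo. Bypass exponential time preprocessing: Fast neural network training via weight-data correlation preprocessing. arXiv:2211.14227.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[Ben80] J. L. Bentley. Multidimensional divide-and-conquer. Communications of the ACM 23(4), 1980.

[BIS17] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. arXiv:1704.02958.

[BRSV17] M. Ball, A. Rosen, M. Sabin, P. N. Vasudevan. Average-case fine-grained hardness. STOC 2017.

[DHS+22] Y. Deng, H. Hu, Z. Song, O. Weinstein, D. Zhuo. Training overparametrized neural networks in sublinear time. arXiv:2208.04508.

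[DLW20] M. Dalirrooyfard, A. Lincoln, V. Vassilevska Williams. New techniques for proving fine-grained average-case hardness. arXiv:2008.06591.

[DZPS19] S. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[GGKS26] K. Gajulapalli, A. Golovnev, S. King, S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798.

[LaLu26] M. Lampis, Y. Lu. The fine-grained complexity of bounded-variable first-order queries revisited. arXiv:2612.20017.

[Lip91] R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.

[LL18] Y. Li, Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS 2018.

[QSY23] L. Qin, Z. Song, Y. Yang. Efficient SGD neural network training via sublinear activated neuron identification. arXiv:2307.06565.

[SYZ21] Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021.

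[YJZ+23] H. Yang, Z. Jiang, R. Zhang, Y. Liang, Z. Wang. Neural networks with sparse activation induced by large bias: Tighter analysis with bias-generalized NTK. arXiv:2301.00327.

## Appendix A. Sparsity

### A.1 Sparsity after initialization

**Lemma A.1.** *Let $S\subseteq[n]$ have size $k\ge1$, and let $i\in S$. For each neuron $r$,*
$$\Pr[S\subseteq S_r]\le\exp(k)\,m^{-\alpha\beta_k},\qquad \Pr\big[S\subseteq S_r,\ |z_{r,i}(0)|\le R\big]\le\exp(k)\,R\,m^{-\alpha\beta_k}.$$

*Proof.* Let $\bar x=\sum_{j\in S}x_j$. Incoherence gives $\|\bar x\|_2^2\le k+k(k-1)\rho=k^2/\beta_k$. Put $b'=b-R\ge0$ and $\gamma=b'\beta_k/k$.

Let $\mathcal E$ be either event in the statement. On $\mathcal E$, the weight $w=w_r(0)$ satisfies $\langle w,\bar x\rangle\ge kb'$. Let $\Pr'$ and $\mathbb E'$ refer to $w\sim\mathcal N(\gamma\bar x,I_d)$. A change of measure gives
$$\Pr[\mathcal E]=\mathbb E'\Big[\mathbf 1_{\mathcal E}\exp\big(-\gamma\langle w,\bar x\rangle+\gamma^2\|\bar x\|_2^2/2\big)\Big]\le\exp(-\beta_kb'^2/2)\,{\Pr}'[\mathcal E].$$
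Since $bR\le1$, we have $b'^2\ge b^2-2$. As $\beta_k\le k$, the exponential is at most $\exp(k)m^{-\alpha\beta_k}$.

For the first event use $\Pr'[\mathcal E]\le1$. For the second, $z_{r,i}(0)$ is a Gaussian of variance one under $\Pr'$, so $\Pr'[\mathcal E]\le2R/\sqrt{2\pi}\le R$. ∎

*Proof of Lemma 2.4.* A heavy neuron satisfies the second event of Lemma A.1 for one of at most $n^k$ pairs $(S,i)$. Hence
$$\mathbb E[m_{\rm H}]\le\exp(k)\,n^kR\,m^{1-\alpha\beta_k}=\widetilde O(n^{k+1}m^{\theta_k}).$$

The variable $A_i$ is binomial, so $\mathbb E|A_i-pm|\le\sqrt{pm}$. Apply Lemma A.1 to sets of size one for $B_i$, and of size two for $B_{ij}$. This gives
$$\frac1{pm}\,\mathbb E\Big[|A_i-pm|+B_i+\sum_{j\ne i}B_{ij}\Big]=\widetilde O\Big(m^{-\frac{1-\alpha}2}+nm^{\alpha-\frac12}+nm^{-\alpha\frac{1-\rho}{1+\rho}}\Big)=\widetilde O(nm^{-4c}).$$
The signs $a_r$ are independent and uniform, so
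$$\mathbb E[u_i(0)^2]=\frac1{\sqrt{2\pi}}\int_0^\infty z^2\exp\big(-(z+b)^2/2\big)\,dz\le m^{-\alpha}\le m^{-4c}.$$
By Markov's inequality and a union bound over $i$, the initialization fails to be good with probability $\widetilde O(n^2m^{-2c})$. This is at most $n^{-2}/4$. ∎

### A.2 Movement of the weights during training

*Proof of Lemma 2.5.* We induct on $t$. Suppose item 2 holds at all times before $t$. Since $\|e(0)\|_\infty\le2$ and $\zeta\le1/2$, item 3 holds at all times up to $t$. By (1), up to time $t+1$ each $z_{r,i}$ has moved by at most
$$\tau n\sum_{t'\ge0}2(1-\kappa/2)^{t'}=\frac{4\tau n}{\kappa}=R.$$
So item 1 holds up to time $t+1$.

It remains to prove item 2 at time $t$. It is trivial at test points, so fix a training point $i$. Write
$$z_{r,i}(t+1)_+-z_{r,i}(t)_+=\vartheta_r\big(z_{r,i}(t+1)-z_{r,i}(t)\big),\qquad\vartheta_r\in[0,1].$$
By item 1 we may take $\vartheta_r=s_{r,i}(0)$ whenever $|z_{r,i}(0)|>R$. Equation (1) gives
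$$u_i(t+1)-u_i(t)=\frac\kappa{pm}\sum_jG_{ij}\,e_j(t)\sum_r\vartheta_r\,s_{r,j}(t).$$
For $j=i$, the inner sum differs from $A_i$ by at most $B_i$. For $j\ne i$, a nonzero term requires $i,j\in S_r$, so the inner sum lies in $[0,B_{ij}]$. Goodness now yields
$$|u_i(t+1)-u_i(t)-\kappa e_i(t)|\le\kappa\zeta\|e(t)\|_\infty,$$
which is item 2. ∎
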